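# The Branching Factor of Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of estimating the value of a two-player zero-sum stochastic game from a simulator, with no bound on the number of states. The game lasts $H$ rounds. In each round the players' moves select one of $n$ arms, and that arm draws the next state. If the arms are deterministic, fewer than $2n^H$ samples determine the value. We show that with random arms the optimal sample complexity at constant accuracy is $\Theta(n\ln n)^H$. Thus the $\ln n$ factor that can be removed from best arm identification must be paid in every round of a game. Already for $n=2$, chance raises the branching factor from $2$ to at least $e^{2/e}>2.08$, and on unbalanced trees it can nearly square the cost of exhaustive search. The lower bounds come from a composition method that adds constant noise in every round without shrinking the value of the game. We also show that for simultaneous moves with $A$ and $B$ actions, the branching factor is $\Theta(A+B)$, although there are $AB$ arms.

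## 1 Introduction

Best arm identification asks for one good decision from noisy samples. A union bound over $n$ arms costs a factor $\ln n$, and a long line of work removes this factor. Lu, Tao and Zhang [2021] remove it while adapting to the unknown reward variances. In Monte Carlo tree search, the reward of an arm is itself the value of another decision problem, so a factor lost in one decision is lost again at every level. In this paper, we ask which of these losses are unavoidable.

A *game* has finitely many states, one of which is the root. A terminal state has a payoff in $[-1,1]$. Every other state $s$ has at most $n$ *arms*, which are distributions over states, and a *round*. A round is a finite game tree for two players, Max and Min, with perfect information and no chance moves. Each leaf names a payment in $[-1,1]$ to Max and the arm that draws the next state. Several leaves may name the same arm, as happens with transpositions or with moves that only transfer money. Every play has at most $H$ rounds. The values satisfy

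$$V(s)=g_s\big(Q(s,1),\dots,Q(s,n)\big),\qquad Q(s,i)=\mathbb E_{s'\sim(s,i)}V(s'),$$

where $g_s$ is the minimax value of the round. Note that $|g_s(q)-g_s(q')|\le\|q-q'\|_\infty$. We assume $|V(s)|\le1$ for all $s$.

A *planner* starts at the root and may sample any arm of any state it has seen. A sample reveals the name of the next state, together with its round or its payoff. The planner is *$\epsilon$-correct* if, on every game, it estimates the value of the root within $\epsilon$ with probability at least $3/4$. Let $N(n,H,\epsilon)$ be the infimum, over such planners, of the worst-case expected number of samples.

Sampling each arm once, recursively from the root, gives a tree that we call a *skeleton*. It has fewer than $2n^H$ arms. Without chance it is the whole game, so its size is the cost of exhaustive search.

### 1.1 Related Works

Median Elimination [Even-Dar et al., 2002] finds an $\epsilon$-optimal arm with $O(n/\epsilon^2)$ samples at constant confidence. Lu et al. [2021] give a variance-dependent version. The instance-wise complexity for Gaussian arms was recently determined by Aronow et al. [2026] and Yao et al. [2026]. Kaufmann and Koolen [2017] and Huang et al. [2017] consider one round with noisy leaves, the latter allowing transpositions.

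Search with chance nodes goes back at least to Ballard [1983]. Sparse sampling [Kearns et al., 2002] and its versions for games [Kearns et al., 2000; Lanctot et al., 2013] use $(n\cdot\mathrm{poly}(H,\epsilon^{-1},\ln n))^H$ samples. Better bounds are known for bounded transition supports, large gaps or entropy regularization [Grill et al., 2016, 2019; Jonsson et al., 2020]. Multilevel Monte Carlo gives cost polynomial in $1/\epsilon$ for discounted Bellman equations [Beck et al., 2025], and cost close to $\epsilon^{-2}$ for nested expectations of fixed depth [Syed and Wang, 2023]. Our algorithm follows this multilevel approach.

On the lower bound side, Kearns et al. [2002] hide a reward in a deterministic tree, which forces $\Omega(n^H)$ samples. The bounds of Saks and Wigderson [1986] for alternating trees also involve no chance. Such arguments cannot exceed the size of a skeleton. For one round, noisy parity needs $\Omega(n\ln n)$ queries [Feige et al., 1994]. Stacking this example does not work at constant accuracy, because constant noise in each round shrinks the value to $2^{-\Theta(H)}$. We know of no earlier bound that exceeds $n^H$ by an exponential factor for fixed $n$ and $\epsilon$.

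### 1.2 Our Results

Throughout, $0<\epsilon\le1/4$, and $\Lambda=(1+H^{-1}\ln\epsilon^{-1})^{2H-2}$. Note that $\Lambda\le6^H$ when $\epsilon\ge4^{-H}$.

**Theorem 1.1.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge2$ and $H\ge1$,*

$$\frac{(C_1\,n\ln n)^H}{\epsilon^2}\le N(n,H,\epsilon)\le\frac{(C_2\,n\ln n)^H}{\epsilon^2}\,\Lambda .$$

*In particular, $N(n,H,\epsilon)^{1/H}=\Theta(n\ln n)$ uniformly for $4^{-H}\le\epsilon\le1/4$.*

The constant $C_1$ is small. The next theorem shows that the separation from exhaustive search does not require large $n$.

**Theorem 1.2.** *Let $\epsilon=1/4$. The constants hidden below are absolute.*

*(a) $N(2,H,\epsilon)\ge(e^{2/e})^He^{-O(\sqrt H)}$.*

*(b) For every $\alpha<2$ there are arbitrarily large $S$ with the following property. Every planner that is $\epsilon$-correct on the games with $n=2$ whose skeletons have at most $S$ arms needs at least $S^\alpha$ expected samples on one of them.*

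*(c) For every $n\ge4$, $N(n,H,\epsilon)\ge(1.005\,n)^He^{-O(\sqrt H)}$.*

Parts (a) and (b) use only the following round below the root.

**Example 1.** Max may pay $d$ and play arm 2, or he may challenge. If challenged, Min either pays $d$ and plays arm 2, or plays arm 1. The value of the round is

$$\max\{q_2-d,\ \min\{q_2+d,\ q_1\}\}.\tag{1}$$

In a *simultaneous-move game*, each round is instead an $A\times B$ matrix game played with mixed strategies. Each entry has its own payment in $[-1,1]$ and its own arm. Let $N_{\rm sim}(A,B,H,\epsilon)$ be the corresponding sample complexity.

**Theorem 1.3.** *There is an absolute constant $C_3$ such that*

$$\frac{\max\{A,B\}^H}{22\,\epsilon^2}\le N_{\rm sim}(A,B,H,\epsilon)\le\frac{(C_3(A+B))^H}{\epsilon^2}\,\Lambda .$$

### 1.3 Organization and Proof Outline

Our hard instances hide a sign in the value of an arm. In Section 2, we define the *amplitude* of such an arm, which is the size of its value, and its *price*, which is the number of samples needed per unit of information about the sign. Passing the sign through noise of correlation $\eta$ multiplies the price by $\eta^{-2}$ and the amplitude by $\eta$.

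In Section 3, we show how to avoid this loss of amplitude. The round (1) combines an expensive arm of small amplitude with a cheap arm of large amplitude. Only the *difference* between the amplitudes is exposed to the noise. Iterating gives the recursion for the tail of a random walk, so the amplitude stays constant while the price grows exponentially.

Section 4 turns this into a general composition theorem, and Section 5 derives the remaining lower bounds. Section 6 gives the matching algorithms. We conclude in Section 7.

## 2 The Price of a Hidden Sign

We first set up the building blocks. Missing proofs in this section are deferred to Appendix B.

A *source* is a pair of randomized systems that answer queries, indexed by a sign $b\in\{+1,-1\}$. In all our sources, a query has finitely many possible answers, and the two signs allow the same histories. A *strategy* is an adaptive, randomized way of making a bounded number of queries. Write $P_b$ for the law of its transcript, including its own randomness, and $T$ for its number of queries. The source has *price* $c$ if, for every strategy and both signs,

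$$\mathrm{KL}(P_b\,\|\,P_{-b})\le\mathbb E_b[T]/c .$$

It has *one-sided price* $c$ if this holds for $b=-1$. Charging for information in this way is in the spirit of the noisy-oracle composition arguments of Ben-David and Blais [2020].

**Lemma 2.1.** *Consider finitely many sources of price $c$ that are independent given their signs. Let $T_i$ count the queries to source $i$. For every strategy and all sign vectors $x,x'$,*

$$\mathrm{KL}(P_x\,\|\,P_{x'})\le\frac1c\sum_{i:\,x_i\ne x'_i}\mathbb E_x[T_i].$$

*For one-sided prices, the same holds when $x\le x'$ coordinatewise.*

**Proof.** The log-likelihood ratio is a sum with one term for each source whose sign changes. Fix such a source. The strategy, together with the other sources run at their signs in $x$, is a strategy for this source alone. Hence its term has expectation at most $\mathbb E_x[T_i]/c$. ∎

In particular, independent sources of price $c$ with a common sign form one source of price $c$.

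We analyze games under *anonymous access*: every sample receives a fresh name, even if the underlying state has appeared before. Lemma 2.3 removes this restriction.

A *signed arm* of height $h$ and *amplitude* $a\ge0$ is a pair of arms, indexed by $b$, with $Q$-values $ba$ and at most $h-1$ rounds below them. We view it as a source whose queries are the samples of the arm and of all arms below it.

The *coin* is the signed arm of height 1 that gives a terminal payoff $\pm1$ with mean $2\epsilon b$. One sample has divergence $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le11\epsilon^2$. So the coin has amplitude $2\epsilon$ and price

$$c_0=1/(11\epsilon^2).$$

The *fair coin*, which ignores $b$, has amplitude $0$ and every price.

A *gate* consists of a formula $f$ built from min and max, two distributions $\mu_\pm$ on sign vectors with $f=\pm1$ on the support of $\mu_\pm$, and a *correlation* $\eta\in(0,1]$. Given $b$, the gate draws an output $y\in\{\pm1\}$ with $\mathbb Ey=\eta b$ and then a vector $x\sim\mu_y$. Both stay hidden and fixed. Its inputs are independent sources with signs $x_i$, and together they form a source with sign $b$. The gate has *gain* $G$ if this source has price $Gc$ whenever the inputs have price $c$. *One-sided gain* is defined with one-sided prices.

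We use three kinds of gates.

- $\mathrm{ID}$ has one input, and $x=y$.
- $\mathrm{OR}_k$ is the maximum of $k$ inputs. Under $\mu_-$ all are $-1$. Under $\mu_+$ exactly one, chosen uniformly, is $+1$.
- $\mathrm{PAR}_k$ has the $2k$ inputs $z_1,-z_1,\dots,z_k,-z_k$, where $z$ is uniform subject to $\prod_iz_i=y$. The identity $uv=\max\{\min\{u,v\},\min\{-u,-v\}\}$ for signs, applied recursively, gives a formula of size $O(k^2)$ for $y$.

**Lemma 2.2.**

*(a) $\mathrm{ID}$ with correlation $\eta$ has gain $\eta^{-2}$.*

*(b) $\mathrm{OR}_k$ has one-sided gain $k$ with correlation $1$, and one-sided gain $40k/3$ with correlation $1/5$.*

*(c) $\mathrm{PAR}_k$ has gain $k$ with correlation $1$, and gain $\frac14(1-\eta)^2k\ln(2k+1)$ with correlation $\eta<1$.*

Part (a) is a version of the classical contraction of information under noise (see Evans and Schulman [1999]). Part (c) is a form of the noisy parity bound of Feige et al. [1994] that can be composed.

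**Lemma 2.3.** *Let the round at the root be the formula of a gate with correlation $1$ and gain $G$. Let its inputs be copies of a signed arm with amplitude larger than $\epsilon$ and price $c$. Consider the resulting games, together with those obtained by duplicating and renaming states. A planner that is $\epsilon$-correct on all of them has worst-case expected sample complexity at least $Gc/2$. The same holds for one-sided gain and price. For the gate $\mathrm{PAR}_k$, the complexity is also at least $\frac14ck\ln(2k+1)$.*

## 3 Warm-Up: Two Arms per Round

**Lemma 3.1.** *Let $Y$ and $X$ be signed arms of height $h$, with amplitudes $a_1\ge a_2$, where $a_1\le1$, and with prices $\eta^2c$ and $c$. Then there is a signed arm of height $h+1$, price $c$ and amplitude $\eta a_1+(1-\eta)a_2$.*

**Proof.** A sample of the new arm with sign $b$ draws a fresh hidden sign $y$ with $\mathbb Ey=\eta b$. It returns a state with the round (1), where $d=a_1-a_2$. Arm 1 of this state is $Y$ with sign $y$, and arm 2 is $X$ with sign $b$.

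The round clips $q_1=a_1y$ to the interval $[a_2b-d,\ a_2b+d]$. This interval lies in $[-a_1,a_1]$, so the state has value $a_2b+dy$. Its mean is $(a_2+\eta d)b$, which gives the amplitude.

The round itself does not depend on $b$ or $y$. In each sampled state, arm 2 is a source of price $c$ for $b$. So is arm 1, by Lemma 2.2(a). All these sources are independent given $b$, and a strategy meets boundedly many of them. Lemma 2.1 gives price $c$. ∎

**Proof of Theorem 1.2(a) and (b).** We build signed arms $W_{h,r}$ of height $h$, price $c_0\eta^{-2r}$ and amplitude

$$2\epsilon\,\Pr[\mathrm{Bin}(h-1,\eta)\ge r].$$

For $r\le0$ use the coin. For $h=1$ and $r\ge1$ use the fair coin. Otherwise apply Lemma 3.1 with $Y=W_{h-1,r-1}$ and $X=W_{h-1,r}$. The amplitudes obey the recursion for the binomial tail.

If $\Pr[\mathrm{Bin}(H-1,\eta)\ge r]\ge3/4$, then $W_{H,r}$ has amplitude larger than $\epsilon$. Lemma 2.3 with the gate $\mathrm{ID}$ then gives the lower bound $c_0\eta^{-2r}/2$.

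For (a), take $\eta=1/e$ and $r=\lfloor(H-1)/e-\sqrt H\rfloor$. The tail condition holds by Chebyshev's inequality, and the bound is $c_0e^{2r}/2$.

For (b), let $1/\eta$ be an integer, $r\ge8$ and $H-1=2r/\eta$. The tail is at least $1-2/r\ge3/4$. The arms of a skeleton correspond to distinct binary strings of length less than $H$ with at most $r$ ones. Their number is at most $S=H(2e/\eta)^r$. As $r\to\infty$,

$$\frac{\ln(c_0\eta^{-2r}/2)}{\ln S}\longrightarrow\frac{2\ln(1/\eta)}{\ln(2e/\eta)},$$

which exceeds $\alpha$ when $\eta$ is small. ∎

## 4 Composing Gates without Losing Amplitude

To collect the full factor $\ln n$ in every round, we need several noise levels at once.

**Theorem 4.1.** *Let $\Gamma_1,\dots,\Gamma_M$ be gates with at most $n$ inputs in total. Suppose that their correlations and gains satisfy*

$$0=\eta_0<\eta_1<\dots<\eta_M=1,\qquad G_1\ge\dots\ge G_M>0 .$$

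*Let $Z$ equal $\ln G_m$ with probability $\eta_m-\eta_{m-1}$, and let $S_h$ be a sum of $h$ independent copies of $Z$. For every $h\ge1$ and every real $\tau$, there is a signed arm $W_{h,\tau}$, with at most $n$ arms per state, that has height $h$, price $c_0e^\tau$ and amplitude*

$$a_h(\tau)=2\epsilon\,\Pr[S_{h-1}\ge\tau].$$

*The same holds for one-sided gains and prices.*

**Proof.** For $h=1$, use the coin if $\tau\le0$ and the fair coin otherwise. Assume the claim for $h$ and fix $\tau$. Put

$$\alpha_m=a_h(\tau-\ln G_m),\qquad\alpha_{M+1}=0,\qquad d_m=\alpha_m-\alpha_{m+1}.$$

The ordering of the gains gives $d_m\ge0$.

A sample of $W_{h+1,\tau}$ with sign $b$ runs all $M$ gates independently with sign $b$. It returns a state whose arms are their inputs. The inputs of $\Gamma_m$ are copies of $W_{h,\tau-\ln G_m}$, with the signs drawn by that gate.

Let $f_m$ be the formula of $\Gamma_m$ applied to the $Q$-values of its inputs. The round of the state is the formula $F_1$, where

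$$F_M=f_M,\qquad F_m=\max\{F_{m+1}-d_m,\ \min\{F_{m+1}+d_m,\ f_m\}\}\quad(m<M).$$

Moving the constants to the leaves gives a round whose payments are at most $\alpha_1\le1/2$ in absolute value.

*Amplitude.* Let $y_m$ be the output of $\Gamma_m$. Min and max commute with nonnegative scaling, so $f_m=\alpha_my_m$. We claim that

$$F_m=\sum_{j\ge m}d_jy_j .$$

This holds for $m=M$. If it holds for $m+1$, then $|F_{m+1}|\le\alpha_{m+1}$. Hence $[F_{m+1}-d_m,\ F_{m+1}+d_m]\subseteq[-\alpha_m,\alpha_m]$, and clipping $f_m$ to this interval gives $F_{m+1}+d_my_m$. This proves the claim.

The state therefore has value $F_1\in[-1/2,1/2]$, and

$$\mathbb EF_1=b\sum_m\eta_md_m=b\sum_m(\eta_m-\eta_{m-1})\,a_h(\tau-\ln G_m)=b\,a_{h+1}(\tau).$$

*Price.* The round depends only on $h$ and $\tau$, so it reveals nothing about $b$. In each sampled state, gate $\Gamma_m$ is a source of price $G_m\cdot c_0e^{\tau-\ln G_m}=c_0e^\tau$. Given $b$, all gates in all sampled states are independent. Lemma 2.1 completes the induction in both the two-sided and the one-sided case. ∎

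**Corollary 4.2.** *Under the same assumptions, there is a signed arm of height $H$, amplitude at least $3\epsilon/2$ and price (respectively, one-sided price)*

$$c_0\exp\big((H-1)\,\mathbb EZ-2\sqrt{H\operatorname{Var}Z}\big).$$

**Proof.** Take $\tau$ equal to the exponent and apply Chebyshev's inequality. ∎

Thus the branching factor is at least $e^{\mathbb EZ}$, a weighted geometric mean of the gains.

## 5 The Main Lower Bounds

**Proof of the lower bound in Theorem 1.1.** Suppose first that $n\ge16$. Set

$$M=\lceil\log_4\ln n\rceil,\qquad k_m=\lfloor n/2^{m+1}\rfloor,\qquad G_m=\frac{n\ln n}{48\cdot8^m}\qquad(1\le m\le M).$$

Let $\Gamma_m=\mathrm{PAR}_{k_m}$, with correlation $\eta_m=1-2^{-m}$ for $m<M$ and $\eta_M=1$. The gates use $\sum_m2k_m\le n$ inputs.

We check the gains. Since $2^M\le2\sqrt{\ln n}$ and $n\ge4\ln n$, we have $n/2^{m+1}\ge\sqrt n/2\ge2$. Therefore

$$k_m\ge n/2^{m+2},\qquad 2k_m+1\ge\sqrt n-1\ge n^{1/3}.$$

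For $m<M$, Lemma 2.2(c) gives gain at least

$$\frac{4^{-m}}4\cdot\frac n{2^{m+2}}\cdot\frac{\ln n}3=G_m .$$

For $m=M$ it gives gain $k_M\ge n/2^{M+2}\ge G_M$, because $4^M\ge\ln n$.

Here $Z=\ln(n\ln n/48)-J\ln8$, where $J$ is a geometric variable of parameter $1/2$ on $\{1,2,\dots\}$, capped at $M$. Since $\mathbb EJ\le2$ and $\mathbb EJ^2\le6$,

$$\mathbb EZ\ge\ln\frac{n\ln n}{3072},\qquad\operatorname{Var}Z\le6\ln^28 .$$

Corollary 4.2 gives a signed arm of amplitude larger than $\epsilon$ and price

$$c=c_0\,(n\ln n/3072)^{H-1}e^{-11\sqrt H}.$$

For $n<16$ we have $c\le c_0$, so the coin is already such an arm.

Finally, put $\mathrm{PAR}_{\lfloor n/2\rfloor}$ at the root. The last statement of Lemma 2.3 gives $N(n,H,\epsilon)=\Omega(c\,n\ln n)$. Since $\sqrt H\le H$, the lower bound follows. ∎

The rounds in this construction have $O(\sum_m2^mk_m^2)=O(n^2)$ leaves.

**Proof of Theorem 1.2(c).** Let $k=\lfloor n/4\rfloor$, so that $r=k/n\in[1/7,1/4]$. Use $\mathrm{OR}_k$ with correlation $1/5$ and $\mathrm{OR}_{n-k}$ with correlation $1$. Their one-sided gains $G_1=40k/3$ and $G_2=n-k$ satisfy $1\le G_1/G_2\le40/9$. Hence $\operatorname{Var}Z=O(1)$, and

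$$\mathbb EZ-\ln n=\tfrac15\ln\tfrac{40r}3+\tfrac45\ln(1-r).$$

The right side is concave in $r$. It exceeds $0.0055$ at $r=1/7$ and $0.01$ at $r=1/4$. So $e^{\mathbb EZ}\ge1.005\,n$. Apply Corollary 4.2, and then Lemma 2.3 with $\mathrm{OR}_n$ at the root. ∎

**Proof of the lower bound in Theorem 1.3.** This is the usual hidden-reward argument. By symmetry assume $A\ge B$. Apply Corollary 4.2 to the single gate $\mathrm{OR}_A$, and put $\mathrm{OR}_A$ at the root. Only Max moves in the resulting games, and Lemma 2.3 gives the bound $c_0A^H/2$. Copying each arm into all $B$ columns turns them into simultaneous-move games. ∎

With one more round, these lower bounds also apply to choosing a move. Let Max choose between the hard game and the payoff $0$. An $\epsilon$-optimal choice then reveals the hidden sign.

## 6 The Matching Algorithm

We reduce planning to one round. The samples produced by the recursion have a large range but a small variance. So, as in Lu et al. [2021], we need a bandit procedure whose cost is governed by variances. Missing proofs in this section are deferred to Appendix C.

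Say that a round with value function $g$ has *one-round complexity* $\kappa\ge1$ if the following holds for every $\xi\in(0,2]$. Given independent samples from distributions with means $q\in[-1,1]^n$ and variances at most $1$, some procedure uses at most $\kappa/\xi^2$ samples and estimates $g(q)$ within $\xi$ with probability at least $3/4$.

**Lemma 6.1.** *Every round with $n\ge2$ arms has one-round complexity $O(n\ln n)$. Every $A\times B$ simultaneous round has one-round complexity $O(A+B)$.*

**Lemma 6.2.** *If the one-round complexity is $\kappa$, then for $\xi\le1$, $O(\kappa/\xi^2)$ samples suffice for root mean square error $\xi$.*

**Theorem 6.3.** *If every round has one-round complexity $\kappa$, there is an $\epsilon$-correct planner with expected sample complexity at most $(C\kappa)^H\Lambda/\epsilon^2$, where $C$ is an absolute constant.*

Together with Lemma 6.1, this gives the upper bounds in Theorems 1.1 and 1.3. Fix $\lambda\in(0,1]$. The planner consists of two mutually recursive procedures. The second is a randomized multilevel estimator in the sense of Rhee and Glynn [2015].

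> **Algorithm 1: ValueEst$(s,\xi)$**
>
> 1. If $s$ is terminal, output its payoff.
> 2. Let $K=\lceil\log_2(2/\xi)\rceil$.
> 3. Run the procedure of Lemma 6.2 for $g_s$ with error $\xi/2$. Answer each request for arm $i$ with the average of 13 independent calls to Pull$(s,i,K)$.
> 4. Output the result, clipped to $[-1,1]$.

> **Algorithm 2: Pull$(s,i,K)$**
>
> 1. Sample $s'$ from arm $i$ of $s$.
> 2. For $k=1,\dots,K$, let $w_k=(1-2^{-\lambda/2})\,2^{-\lambda(K-k)/2}$ and $p_k=\min\{1,4^{-k}/w_k\}$.
> 3. Independently for each $k$, set $D_k=(U_k-U_{k-1})/p_k$ with probability $p_k$, and $D_k=0$ otherwise. Here $U_0=0$, and each use of $U_j$ with $j\ge1$ is a fresh call to ValueEst$(s',2^{-j})$.
> 4. Output $\sum_kD_k$.

**Proof of Theorem 6.3.** We prove the following by induction on $h$. If at most $h$ rounds remain at $s$ and $\xi\le1$, then ValueEst$(s,\xi)$ has root mean square error at most $\xi$ and expected cost at most $B_h\xi^{-2-\lambda}$. We start with $B_0=0$.

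*Correctness.* The mean of Pull$(s,i,K)$ telescopes to $\tilde q_i=\mathbb EU_K$. This lies in $[-1,1]$ and is within $2^{-K}\le\xi/2$ of $Q(s,i)$. Given $s'$, the $D_k$ are independent, and $\mathbb E(U_k-U_{k-1})^2\le9\cdot4^{-k}$. So the conditional variance of the output is at most

$$\sum_k9\cdot4^{-k}/p_k\le9\sum_k(4^{-k}+w_k)\le12 .$$

Its conditional mean lies in $[-1,1]$, so its variance is at most 13. Hence Lemma 6.2 applies and estimates $g_s(\tilde q)$ with error $\xi/2$. Also $|g_s(\tilde q)-V(s)|\le\xi/2$, and clipping cannot increase the error.

*Sample complexity.* Since $1-2^{-\lambda/2}\ge\lambda/4$, the expected cost of Pull is at most

$$1+2B_{h-1}\sum_{k\le K}p_k2^{k(2+\lambda)}\le1+\frac{2B_{h-1}2^{\lambda K}}{(1-2^{-\lambda/2})^2}\le1+\frac{128\,B_{h-1}}{\lambda^2\xi^\lambda}.$$

ValueEst makes $O(\kappa/\xi^2)$ such calls. So we may take $B_h=C'\kappa(1+B_{h-1}/\lambda^2)$ for an absolute constant $C'\ge1$. This gives $B_H\le(2C'\kappa)^H\lambda^{2-2H}$.

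Run ValueEst at the root with $\xi=\epsilon/2$ and $\lambda=\min\{1,H/\ln\epsilon^{-1}\}$. It is $\epsilon$-correct by Markov's inequality. Since $\epsilon^{-\lambda}\le e^H$ and $\lambda^{2-2H}\le\Lambda$, the cost is as stated. ∎

## 7 Conclusion and Future Works

We determined the branching factor of sample-based planning in stochastic games up to a constant. It is $\Theta(n\ln n)$ for rounds of perfect information with $n$ arms, and $\Theta(A+B)$ for simultaneous rounds. In the first case, planning can be exponentially more costly than searching the whole deterministic tree.

Several questions remain open. We have not determined the leading constants, and our bounds differ by the further factor $\Lambda$ when $\epsilon$ is much smaller than $4^{-H}$. Theorem 1.2 gives no separation for $n=3$. Finally, the round (1) reaches one arm in two ways. For alternating trees in which every leaf has its own arm, we do not know whether chance raises the branching factor above that of Saks and Wigderson.

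## Appendix A: Two Standard Inequalities

**Proposition A.1** (Dubins and Savage [1965]). *Let $M_t$ be a square-integrable martingale with $M_0=0$, and let $\Sigma_t$ be the sum of the conditional variances of its first $t$ increments. For $\nu,x>0$,*

$$\Pr[\exists t:\ M_t\ge\nu\Sigma_t+x]\le1/(1+\nu x).$$

**Proposition A.2.** *Let $p_t$ maximize $\langle p,\sum_{s<t}v_s\rangle+\frac2\rho\sum_a\sqrt{p_a}$ over the simplex in $\mathbb R^A$. If $\rho\sqrt{p_{t,a}}\,v_{t,a}\le1/2$ for all $t$ and $a$, then for every $u$ in the simplex,*

$$\sum_t\langle u-p_t,v_t\rangle\le\frac{2\sqrt A}\rho+2\rho\sum_{t,a}p_{t,a}^{3/2}v_{t,a}^2 .$$

**Proof.** The usual analysis of follow-the-regularized-leader bounds the left side by $2\sqrt A/\rho$ plus the sum, over $t$ and $a$, of

$$\sup_{p\ge0}\Big[(p-p_{t,a})v_{t,a}-\frac{(\sqrt p-\sqrt{p_{t,a}})^2}{\rho\sqrt{p_{t,a}}}\Big]=\frac{\rho\,p_{t,a}^{3/2}v_{t,a}^2}{1-\rho\sqrt{p_{t,a}}\,v_{t,a}}.\qquad∎$$

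## Appendix B: Missing Proofs in Section 2

### B.1 Proof of Lemma 2.2

Fix a strategy. Let $P_\pm$ be the law of its transcript given the output $y=\pm1$, and let $R_\pm$ be its law given $b=\pm1$. Put $\beta=(1+\eta)/2$, so that $R_\pm=\beta P_\pm+(1-\beta)P_\mp$. Define

$$\ell=\frac{dP_+}{dP_-},\qquad u=\beta+(1-\beta)\ell,\qquad v=1-\beta+\beta\ell,\qquad\varphi(\ell)=u\ln\frac uv .$$

Then $\mathrm{KL}(R_-\|R_+)=\mathbb E_{P_-}\varphi(\ell)$, and differentiation gives $\varphi''=\eta^2/(uv^2)$.

**(a)** Let $\psi(\ell)=-\beta\ln\ell+(1-\beta)\ell\ln\ell$, so that $\psi''=u/\ell^2$. Weighted AM–GM gives $uv\ge\ell^{1-\beta}\ell^\beta=\ell$. Hence $\varphi-\eta^2\psi$ is concave. It vanishes at $1=\mathbb E_{P_-}\ell$, so Jensen's inequality gives

$$\mathrm{KL}(R_-\|R_+)\le\eta^2\big[\beta\,\mathrm{KL}(P_-\|P_+)+(1-\beta)\,\mathrm{KL}(P_+\|P_-)\big]\le\frac{\eta^2\,\mathbb E_{R_-}[T]}c .$$

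The other sign is symmetric.

**(b)** Convexity of KL and Lemma 2.1 give

$$\mathrm{KL}(P_-\|P_+)\le\frac1k\sum_i\frac{\mathbb E_{P_-}[T_i]}c=\frac{\mathbb E_{P_-}[T]}{kc}.$$

This proves the claim for correlation 1.

For $\eta=1/5$ we have $uv^2=(3+2\ell)(2+3\ell)^2/125\ge\frac89\ell^2$. Indeed,

$$9(3+2\ell)(2+3\ell)^2-1000\ell^2=(162\ell+26)\big(\ell-\tfrac74\big)^2+\frac{227-73\ell}8 .$$

Both terms are nonnegative for $0\le\ell\le3$. For $\ell\ge3$, the first is at least $162\ell$ and dominates the second.

Thus $\varphi+\frac9{200}\ln\ell$ is concave, and $\mathrm{KL}(R_-\|R_+)\le\frac9{200}\mathrm{KL}(P_-\|P_+)$. Since $\mathbb E_{P_-}[T]\le\frac53\mathbb E_{R_-}[T]$, the one-sided gain is $40k/3$.

**(c)** By Lemma 2.1, the two inputs $(z_i,-z_i)$ form a source of price $c$ with sign $z_i$. Let $T_i$ count the queries to this pair. Flipping a uniformly random $z_i$ maps $\mu_y$ to $\mu_{-y}$. Joint convexity of KL and Lemma 2.1 therefore give $\mathrm{KL}(P_y\|P_{-y})\le\mathbb E_{P_y}[T]/(kc)$. This is the claim for correlation 1.

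Now let $\bar P=(P_++P_-)/2$. Under $\bar P$ the $z_i$ are independent and uniform. The likelihood factorizes, so they remain independent given the transcript. Let $t_i$ be the posterior mean of $z_i$, and let $t=\prod_it_i$. Then $dP_y/d\bar P=1+yt$.

The laws of the transcript given $z_i=\pm1$ have densities $1\pm t_i$ with respect to $\bar P$. Averaging the two price inequalities for the $i$th pair gives

$$\bar{\mathbb E}\Big[t_i\ln\frac{1+t_i}{1-t_i}\Big]\le\frac{\bar{\mathbb E}[T_i]}c .$$

For $j\le k$, AM–GM gives $\sum_it_i^{2j}\ge k|t|^{2j/k}\ge kt^2$. Hence

$$\sum_it_i\ln\frac{1+t_i}{1-t_i}=\sum_{j\ge1}\frac2{2j-1}\sum_it_i^{2j}\ge kt^2\ln(2k+1),$$

and we obtain

$$\bar{\mathbb E}[t^2]\le\frac{\bar{\mathbb E}[T]}{ck\ln(2k+1)}.\tag{2}$$

Finally, $dR_b/d\bar P=1+b\eta t\ge1-\eta$. Bounding KL by $\chi^2$,

$$\mathrm{KL}(R_b\|R_{-b})\le\bar{\mathbb E}\,\frac{4\eta^2t^2}{1-b\eta t}\le\frac{4\,\bar{\mathbb E}[t^2]}{1-\eta}\le\frac{4\,\mathbb E_{R_b}[T]}{(1-\eta)^2\,ck\ln(2k+1)}.\qquad∎$$

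### B.2 Proof of Lemma 2.3

The root has value $ba$ with $a>\epsilon$. So the sign of an $\epsilon$-correct planner's answer equals $b$ with probability at least $3/4$. Suppose that its expected cost is at most $\bar N<\infty$ on all the games in question. Stop it after $L$ samples, which adds at most $\bar N/L$ to its error probability.

Take a common finite state set for all choices of the hidden signs. Replace each non-root state by $D$ copies, and let every transition choose a uniformly random copy. This changes neither the values nor the sizes of the skeletons. Name the non-root states by a uniformly random permutation.

Except with probability $L^2/D$, no copy is returned twice in $L$ samples. Until that happens, the names are uniformly random distinct labels, which a strategy with anonymous access can generate itself. We thus obtain a bounded strategy with anonymous access whose error probability is at most $1/4+\bar N/L+L^2/D$ and whose expected cost is at most $\bar N+L^3/D$.

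Apply data processing to its guess of $b$, and let $D\to\infty$ and then $L\to\infty$. This gives

$$\frac{\bar N}{Gc}\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/4)\big)=\frac{\ln3}2>\frac12 .$$

Only the price inequality for $b=-1$ was used.

For $\mathrm{PAR}_k$, any guess of the parity succeeds under $\bar P$ with probability at most $(1+\bar{\mathbb E}|t|)/2$. In the same limit, $\bar{\mathbb E}[t^2]\ge1/4$, and (2) gives the last claim. ∎

## Appendix C: Missing Proofs in Section 6

### C.1 Proof of Lemma 6.1

For a general round, use a median of means to estimate each $q_i$ within $\xi$ with failure probability $1/(4n)$. This takes $O(\xi^{-2}\ln n)$ samples per arm. Then apply $g$.

For a simultaneous round, divide the sampled entries, including their payments, by 3. We obtain a matrix $m$ with entries in $[-1,1]$, and samples $X$ of its entries with $\mathbb EX^2\le1$. Let $v^*$ be the value of $m$. We let two bandit learners play against each other. The regularizer is that of Audibert and Bubeck [2010], and the truncation is in the spirit of Huang et al. [2022].

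Set $d=\max\{A,B\}$, take $T\ge64d$ steps, and put

$$\rho=T^{-1/2},\qquad\nu=(dT)^{-1/2}.$$

At step $t$, the players independently draw $a_t\sim p_t$ and $b_t\sim p'_t$, and observe one sample $X_t$ of entry $(a_t,b_t)$. Max chooses $p_t$ as in Proposition A.2, with

$$v_{t,a}=\begin{cases}1,&p_{t,a}<\nu,\\[4pt]\dfrac{\mathbf 1\{a_t=a\}}{p_{t,a}}\min\Big\{X_t,\dfrac{\sqrt{p_{t,a}}}{4\rho}\Big\}+\dfrac\rho{\sqrt{p_{t,a}}}+\dfrac\nu{p_{t,a}},&p_{t,a}\ge\nu.\end{cases}$$

Min does the same with $-X_t$. The proposition applies because $\frac14+\rho^2+\rho\le\frac12$.

Let $\mathbb E_t$ and $\operatorname{Var}_t$ condition on the past. For $\theta>0$ we have $\mathbb E(X-\theta)_+\le1/(4\theta)$. Also, $\operatorname{Var}_tv_{t,a}$ is zero in the first case above and at most $1/p_{t,a}$ in the second. In both cases,

$$\mathbb E_tv_{t,a}\ge(mp'_t)_a+\nu\operatorname{Var}_tv_{t,a}.$$

Let $u$ be an optimal mixed strategy for Max. By convexity of the variance,

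$$\mathbb E_t\langle u,v_t\rangle\ge v^*+\nu\operatorname{Var}_t\langle u,v_t\rangle .$$

Proposition A.1 with $x=100/\nu$ shows that, with probability at least $0.99$,

$$\sum_t\langle u,v_t\rangle\ge Tv^*-100\sqrt{dT}.$$

Directly from the definition,

$$\langle p_t,v_t\rangle\le X_t+|X_t|\,\mathbf 1\{p_{t,a_t}<\nu\}+2\sqrt{d/T}.$$

Combining these two bounds with Proposition A.2 gives $\sum_tX_t\ge Tv^*-104\sqrt{dT}-W$, where

$$W=\sum_t|X_t|\,\mathbf 1\{p_{t,a_t}<\nu\}+2\rho\sum_{t,a}p_{t,a}^{3/2}v_{t,a}^2\ge0 .$$

Since $\mathbb E_tv_{t,a}^2\le9/p_{t,a}$, we have $\mathbb EW\le Td\nu+18\rho T\sqrt d=19\sqrt{dT}$. By Markov's inequality, with probability at least $0.89$,

$$\frac1T\sum_tX_t\ge v^*-294\sqrt{d/T}.$$

The same argument for Min gives the matching upper bound. Both hold with probability at least $0.78$, so $T=O(d/\xi^2)$ suffices. ∎

### C.2 Proof of Lemma 6.2

Note that $|g(q)|\le2$. Let $J$ be the least integer with $2^J\xi\ge2$. For $0\le j<J$, the median of $O(j+1)$ runs gives an estimate $y_j$ that is within $2^j\xi$ of $g(q)$, except with probability $8^{-j}$. The total cost is $O(\kappa/\xi^2)$.

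Set $z_J=0$. For $j=J-1,\dots,0$, let $z_j$ be $y_j$ clipped to the interval with center $z_{j+1}$ and radius $2^{j+1}\xi$. Output $z_0$.

If no estimate fails, the error is at most $\xi$. If $j$ is the largest failing index, then $|z_{j+1}-g(q)|\le2^{j+1}\xi$ and $|z_0-z_{j+1}|\le2^{j+2}\xi$. So the mean square error is at most

$$\xi^2\Big(1+36\sum_{j\ge0}4^j8^{-j}\Big)=73\,\xi^2 .$$

Replacing $\xi$ by $\xi/9$ proves the lemma. ∎
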